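# Global Scaled $\mathcal H_\infty$ Synthesis in Polynomial Time for a Fixed Number of Scalings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robust and robust gain-scheduled output feedback design lead to linear matrix inequalities (LMIs) in Lyapunov and scaling variables, tied together by a nonconvex matrix equality. We prove that these conditions can be solved globally in $L^{O(k)}$ bit operations, where $k$ is the number of scalar scaling variables and $L$ is the length of the data plus $\log(1/\varepsilon)$. The algorithm returns an exact rational solution, or reports correctly that no solution of norm at most $1/\varepsilon$ satisfies the inequalities with margin $\varepsilon$. For fixed $k$ this is polynomial time, for plants of any order and without regularity hypotheses. The proof replaces the Lyapunov matrices by rational functions of the scalings of polynomial degree. We also prove two lower bounds. Under the exponential time hypothesis the exponent cannot be $o(k)$. With a single uncertain scalar, the conditions become NP-hard once a scheduled parameter of unbounded repetition is added.

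**Key words:** Robust control, gain-scheduling, scaled $\mathcal H_\infty$ synthesis, bilinear matrix inequalities, global optimization, Riccati equations, computational complexity.

## 1 Introduction

Many nonconvex design problems ask for a short parameter vector $p\in\mathbb R^k$ and a large symmetric matrix $X$ such that

$$
(P)\qquad
\begin{array}{l}
E(p)^TXA(p)+A(p)^TXE(p)+Q(p)\prec0,\\[2pt]
G(p)+\sum_l T_l(p)^TXT_l(p)\succ0 .
\end{array}
$$

The data are matrices of integer polynomials in $p$, with $Q$ and $G$ symmetric and $E,A,T_l$ rectangular. The first inequality is of Kalman–Yakubovich–Popov type, and the second is monotone in $X$.

Let $1/\varepsilon$ be a positive integer. An *$\varepsilon$-solution* satisfies $\|p\|_\infty,\|X\|\le1/\varepsilon$ and both inequalities with margin $\varepsilon$, that is, with $\preceq-\varepsilon I$ and $\succeq\varepsilon I$. To *solve* $(P)$ means to return a rational solution, or to report correctly that there is no $\varepsilon$-solution. This is the usual sense in which LMIs are solvable in polynomial time [10]. The *size* $L\ge2$ of an instance bounds $k\ge1$, the dimensions, the number of terms, the degrees, and the bit lengths of the coefficients and of $1/\varepsilon$. Our main result is that $(P)$ can be solved in $L^{O(k)}$ bit operations.

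**Example 1.** Fares, Noll and Apkarian [7] formulated robust gain-scheduling design as a system of LMIs together with the requirement that two multipliers be inverse to each other. Section 2 puts this system in the form $(P)$, with $p$ collecting the scalings. □

**Example 2.** Robust performance against $k$ full time-varying uncertainty blocks leads to an $\mathcal H_\infty$ problem in which the controller and $k$ positive scalings are chosen jointly [25, 29]. This is the problem treated heuristically by D-K iteration with constant scalings. Here $k$ depends neither on the plant order nor on the sizes of the blocks. □

**Example 3.** Suppose the state-space data of an $\mathcal H_\infty$ problem are polynomials in a few design parameters. Finsler's lemma removes the null spaces from the solvability conditions of [8], at the price of one more parameter. Joint design of the plant and a full-order controller then takes the form $(P)$. □

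**Example 4.** By a Schur complement, the conditions $X^2\prec\operatorname{diag}(p+1,\dots,p+n)$ and $\operatorname{tr}X>c$ are of the form $(P)$. For $p>-1$ they can be met exactly when $\sum_i\sqrt{p+i}>c$. This algebraic function has degree $2^n$, so exact elimination of $X$ is exponential even for $k=1$. □

Bilinear matrix inequalities are NP-hard in general [26], and so is static output feedback stabilization [1, 16]. Robust synthesis is therefore mostly done by local methods. These include coordinate descent, which can stall away from any local optimum [11], the sequential semidefinite programming method of [7], and the dual iteration [12]. When such a method fails, the specification may still be achievable.

Global methods exploit the fact that few variables are responsible for the nonconvexity. They branch on these variables or cover their range by small cells [5, 9, 27, 29]. For Example 2 with $k$ fixed, Yamada and Hara [29] obtained a worst-case bound polynomial in the inverse tolerance. Such a bound is exponential in the number of requested digits. To our knowledge, no worst-case bound polynomial in both the plant order and $\log(1/\varepsilon)$ has been published, even for $k=1$.

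We prove the following, always in the sense of solving defined above.

- The design conditions of [7] with $k$ scalar scaling variables can be solved globally in time $L^{O(k)}$ (Theorem 8). The nonlinear equality is satisfied exactly, and singular plants are allowed. In Example 2 we also obtain the controller (Corollary 9).
- The scalings of the scheduled parameters have to be counted in $k$, although they enter convexly. The conditions are NP-hard for $\Theta=\operatorname{diag}(\theta_mI,\theta_u)$ with $\theta_u$ scalar and $I$ of unbounded size (Theorem 11).
- Under the exponential time hypothesis, the exponent $O(k)$ is optimal up to a constant factor (Theorem 12).

Section 2 recalls the design conditions. Section 3 shows that $X$ may be taken as the stabilizing solution of a Riccati equation. Section 4, the core of the argument, approximates this solution with exponential accuracy by rational functions of $p$ of polynomial degree. The algorithm follows in Section 5 and the lower bounds in Section 6. Section 7 compares the method with existing ones.

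Throughout, *poly* denotes a quantity bounded by a polynomial in $L$. The polynomial may change from line to line, but it never depends on the instance.

## 2 Robust Gain-Scheduling Conditions

Consider a plant in linear fractional form with rational data,

$$
(\dot x,z_m,z_u,z)=M\xi+Bu,\qquad y=C\xi,\qquad \xi=(x,w_m,w_u,w), \tag{1}
$$

closed by $w_m=\Theta_mz_m$ and $w_u=\Theta_uz_u$. Both blocks are square. The block $\Theta_m$ is measured on-line, while $\Theta_u$ is uncertain. Fix a rational performance level $\gamma>0$. For symmetric $X,\Phi_m,\Phi_u$, define the quadratic form in $\xi$

$$
q_M(X,\Phi_m,\Phi_u)=2x^TX\dot x+\binom{w_m}{z_m}^T\Phi_m\binom{w_m}{z_m}+\binom{w_u}{z_u}^T\Phi_u\binom{w_u}{z_u}+\gamma^{-1}|z|^2-\gamma|w|^2, \tag{2}
$$

where $(\dot x,z_m,z_u,z)$ stands for $M\xi$. Each of the two blocks is assigned one of the following classes of *admissible* multipliers.

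(i) *Diagonal scalings*, for full contractive blocks: $\Phi=\operatorname{diag}(-D,D)$ with $D=\operatorname{diag}(d_1I,d_2I,\dots)\succ0$.

(ii) *Structured scalings*, for $\Theta=\operatorname{diag}(\theta_1I,\theta_2I,\dots)$ with $|\theta_i|\le1$: $\Phi=\left(\begin{smallmatrix}-D&S\\ S^T&D\end{smallmatrix}\right)$, where $D\succ0$ and $S=-S^T$ are block diagonal conformably with $\Theta$.

(iii) *Vertex scalings*, for $\Theta$ in a polytope with listed vertices $\Theta_i$: the upper left block of $\Phi$ is negative definite, and $\binom{\Theta_i}{I}^T\Phi\binom{\Theta_i}{I}\succ0$ for all $i$.

With $\Omega=\left(\begin{smallmatrix}0&-I\\ I&0\end{smallmatrix}\right)$, the design conditions are

$$
(R)\qquad
\begin{array}{ll}
(R_1)& q_M(X,\Phi_m,\Phi_u)\ \text{is negative definite on }\ker C,\\
(R_2)& q_{M^T}(Y,\Psi_m,\Psi_u)\ \text{is negative definite on }\ker B^T,\\
(R_3)& \left(\begin{smallmatrix}X&I\\ I&Y\end{smallmatrix}\right)\succ0,\\
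(R_4)& \Phi_m,\Phi_u,\Psi_m,\Psi_u\ \text{are admissible for }\Theta_m,\Theta_u,\Theta_m^T,\Theta_u^T,\\
(R_5)& \Psi_u=-\Omega^T\Phi_u^{-1}\Omega .
\end{array}
$$

Up to Schur complements and a signed permutation of the dual multipliers, these are the conditions of [7, Theorem 2 and Section 3]. We take all inequalities strict and state the admissibility of the dual multipliers explicitly, as in [24]. Without $\Theta_u$ they are LMIs, as is usual in gain-scheduling [4, 20, 24].

Let $k$ be the number of free entries of $\Phi_m,\Psi_m,\Phi_u$. The size $L\ge k$ of $(R)$ bounds the total bit length of the data and of $1/\varepsilon$. An $\varepsilon$-solution is a solution whose matrices have norm at most $1/\varepsilon$ and satisfy all inequalities with margin $\varepsilon$. Solving $(R)$ is defined as for $(P)$.

**Lemma 1.** *Solving $(R)$ reduces, in time $L^{O(k)}$, to solving an instance of $(P)$ with $k$ parameters and size poly.*

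**Proof.** Let $p$ list the free entries. The linear space underlying each class is invariant under $\Phi\mapsto-\Omega^T\Phi^{-1}\Omega$. We may therefore substitute $(R_5)$ for $\Psi_u$ and retain only inequalities. Multiply those containing $\Psi_u$ by $(\det\Phi_u)^2$. They become polynomial in $p$, and they fail when $\det\Phi_u=0$.

With rational bases of the two kernels, $(R_1)$ and $(R_2)$ read

$$E_1^TXA_1+A_1^TXE_1+Q_1\prec0,\qquad E_2^TYA_2+A_2^TYE_2+Q_2\prec0 .$$

Let $E,A,Q$ be the corresponding block diagonal matrices. Take as unknown a full symmetric matrix with diagonal blocks $X,Y$. The first inequality of $(P)$ then implies $(R_1)$ and $(R_2)$, and it is equivalent to them when the off-diagonal block of the unknown vanishes. Conditions $(R_3)$ and $(R_4)$, placed along a diagonal, form the second inequality of $(P)$. Finally, clear denominators.

Degrees and bit lengths are poly. The smallest singular values of the bases are at least $2^{-\mathrm{poly}}$. So is $(\det\Phi_u)^2$ at an $\varepsilon$-solution, because $\|\Phi_u^{-1}\|\le1/\varepsilon$ there. Hence an $\varepsilon$-solution of $(R)$ gives a $2^{-\mathrm{poly}}$-solution of $(P)$. □

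## 3 A Canonical Lyapunov Matrix

The second inequality of $(P)$ favors large $X$, which suggests using an extremal Riccati solution [28]. We first regularize, so that no rank or controllability hypothesis is needed.

In this section $p$ is fixed and $X$ is $n\times n$. Write

$$Z=\binom EA,\qquad \mathcal J(X)=\begin{pmatrix}0&X\\X&0\end{pmatrix},\qquad \mathcal F(X)=Z^T\mathcal J(X)Z+Q .$$

The first inequality of $(P)$ is then $\mathcal F(X)\prec0$. Given $\rho>0$, put

$$
\sigma=\rho+8\rho^4/\varepsilon,\qquad \Sigma=\sigma Z^TZ-Q-\tfrac\varepsilon4I,\qquad W=\sigma I-\sigma^2Z\Sigma^{-1}Z^T. \tag{3}
$$

Partition $W$ into $n\times n$ blocks and define

$$
\Gamma=W_{22}^{-1},\quad F=\Gamma W_{21},\quad V=W_{11}-W_{12}\Gamma W_{21},\quad H=\begin{pmatrix}F&-\Gamma\\-V&-F^T\end{pmatrix}. \tag{4}
$$

**Lemma 2.** *Suppose $\|Z\|\le\rho$ and $\mathcal F(X_0)\preceq-\frac\varepsilon2I$ for a symmetric $X_0$ with $\|X_0\|\le\rho$. Then $\Sigma\succ0$ and $W_{22}\succ0$. Moreover, there is a symmetric $X_+\succeq X_0$ with $\|X_+\|\le\sigma$ and $\mathcal F(X_+)\preceq-\frac\varepsilon4I$, such that $A_+=F-\Gamma X_+$ is Hurwitz and*

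$$
H\binom I{X_+}=\binom I{X_+}A_+,\qquad (-X_+\ \ I)\,H=-A_+^T\,(-X_+\ \ I). \tag{5}
$$

**Proof.** Consider the quadratic form

$$\psi_X(\zeta,\xi)=\zeta^T\mathcal J(X)\zeta+\xi^T(Q+\tfrac\varepsilon4I)\xi-\sigma|\zeta-Z\xi|^2 .$$

With $e=\zeta-Z\xi$ we have

$$\psi_{X_0}\le-\tfrac\varepsilon4|\xi|^2+2\rho^2|e||\xi|-(\sigma-\rho)|e|^2 .$$

Since $\frac\varepsilon4(\sigma-\rho)=2\rho^4>\rho^4$, the form $\psi_{X_0}$ is negative definite. The $\xi$-block of $\psi_X$ is $-\Sigma$, and its Schur complement is $\mathcal J(X)-W$. Hence $\Sigma\succ0$ and $\mathcal J(X_0)\prec W\preceq\sigma I$. In particular $W_{22}\succ0$.

The Schur complement of $W_{22}$ in $W-\mathcal J(X)$ is

$$\operatorname{Ric}(X)=V+F^TX+XF-X\Gamma X .$$

Thus $V_0=\operatorname{Ric}(X_0)\succ0$. With $F_0=F-\Gamma X_0$,

$$\operatorname{Ric}(X_0+P)=V_0+F_0^TP+PF_0-P\Gamma P .$$

As $V_0\succ0$ and $\Gamma\succ0$, the standard theorem on the linear-quadratic regulator [30, Ch. 13] provides $P\succeq0$ which annuls this expression and makes $F_0-\Gamma P$ Hurwitz.

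Put $X_+=X_0+P$. Both identities in (5) restate $\operatorname{Ric}(X_+)=0$. That equation also gives $\mathcal J(X_+)\preceq W$, hence $\|X_+\|\le\sigma$ and $\psi_{X_+}\le0$. Taking $\zeta=Z\xi$ yields $\mathcal F(X_+)\preceq-\frac\varepsilon4I$. □

## 4 Rational Elimination of the Lyapunov Matrix

The matrix $H$ is rational in $p$, and $X_+$ is determined by its stable eigenvalues. The classical way to select them is the matrix sign function [23]. We use an approximation of the sign in the style of Newman [19].

**Lemma 3.** *Let $0<\alpha,\eta\le1$, and let $J\ge1$ and $\nu\ge2\alpha^{-1}\ln(4/\eta)$ be integers. Put*

$$
\varphi(z)=\prod_{j=-J}^J(2^j+z)^{2\nu},\qquad \operatorname{sg}(z)=\frac{\varphi(z)-\varphi(-z)}{\varphi(z)+\varphi(-z)}. \tag{6}
$$

*On the real axis the denominator is positive, $|\operatorname{sg}|\le1$, and $\operatorname{sg}(0)=0$. If $2^{-J}\le|z|\le2^J$ and $|\operatorname{Re}z|\ge\alpha|z|$, then the denominator is nonzero and $|\operatorname{sg}(z)-\operatorname{sign}\operatorname{Re}z|\le\eta$.*

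**Proof.** For real $z$ we have $\varphi(\pm z)\ge0$ and $\varphi(|z|)>0$, which gives the first claim. For the second, $\operatorname{sg}$ is odd, so assume $\operatorname{Re}z>0$. For $t>0$,

$$\frac{|t-z|^2}{|t+z|^2}=1-\frac{4t\operatorname{Re}z}{|t+z|^2}\le1-\frac{4\alpha t|z|}{(t+|z|)^2}\le1 .$$

Some $t=2^j$ is within a factor $2$ of $|z|$, and for it the bound is at most $1-8\alpha/9$. Therefore $|\varphi(-z)/\varphi(z)|\le e^{-8\alpha\nu/9}\le\eta/4$, and the claim follows. □

Applying $\operatorname{sg}$ directly to $H$ would not help. Its eigenvalues can make an exponentially small angle with the imaginary axis, and the degree of $\operatorname{sg}$ grows like $1/\alpha$. Instead we compare the eigenvalues with each other, along a direction we are free to choose. Counting the comparisons gives each eigenvalue an integer rank, and interpolation on the ranks isolates it. Only then do we test its real part, for which angles play no role.

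**Definition.** A real matrix $H$ of size $N=2n$ is *$\Lambda$-separated*, $\Lambda\ge1$, if exactly $n$ of its eigenvalues $\lambda_1,\dots,\lambda_N$ have negative real part, and

$$|\lambda_i|\le\Lambda,\qquad|\operatorname{Re}\lambda_i|\ge1/\Lambda,\qquad|\lambda_i-\lambda_j|\ge1/\Lambda\ \text{ whenever }\lambda_i\ne\lambda_j .$$

Its *stable factor* is $a(s)=\prod_{\operatorname{Re}\lambda_i<0}(s-\lambda_i)$. Multiple eigenvalues and Jordan blocks are allowed. □

In (6) take $\alpha=1/(10N^4)$ and $J=\lceil\log_2(4N^2\Lambda)\rceil$. Let $\ell_{-N},\dots,\ell_N$ be the Lagrange polynomials for the nodes $-N,\dots,N$. Let $\operatorname{tr}_2$ be the partial trace, which replaces each $N\times N$ block of an $N^2\times N^2$ matrix by its trace. For $\tau\in\{0,\dots,N^2\}$ and $\omega=1+\tau\sqrt{-1}$, define

$$
\mathcal R=\operatorname{tr}_2\operatorname{sg}\big(\omega(H\otimes I-I\otimes H)\big),\qquad
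\mathcal S=\sum_{r=-N}^N\operatorname{sg}\big(\operatorname{Re}\operatorname{tr}(H\ell_r(\mathcal R))\big)\,\ell_r(\mathcal R), \tag{7}
$$

$$
\det\big(sI-\tfrac12H(I-\mathcal S)\big)=\sum_{j=0}^Nc_js^j,\qquad a_\tau(s)=\sum_{j=0}^n\operatorname{Re}(c_{n+j})\,s^j. \tag{8}
$$

**Lemma 4.** *There is a number $\kappa$, with $\log\kappa$ polynomial in $N$ and $\log\Lambda$, such that the following holds for all $\eta\le1/\kappa$. For every $\Lambda$-separated $H$ there is a $\tau$ for which the denominators in (7) are invertible and the coefficients of $a_\tau$ are within $\kappa\eta$ of those of $a$.*

**Proof.** In this proof $O(\eta)$ hides a factor which is independent of $\eta$ and whose logarithm is polynomial in $N$ and $\log\Lambda$.

1) *Choice of $\tau$.* Let $z=x+y\sqrt{-1}\ne0$ and $\beta=1/(2N^2+3)$. At most one $\tau$ satisfies $|\operatorname{Re}\omega z|=|x-\tau y|<\beta|z|$. Indeed, two such values would give $|y|<2\beta|z|$ and $|x|<(2N^2+1)\beta|z|$, whence $|x|+|y|<|z|$.

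There are fewer than $N^2$ nonzero differences $z=\lambda_i-\lambda_j$. So some $\tau$ satisfies $|\operatorname{Re}\omega z|\ge\beta|z|\ge\alpha|\omega z|$ for all of them. Fix this $\tau$. Since $1/\Lambda\le|\omega z|\le4N^2\Lambda$, Lemma 3 applies to each $\omega z$.

2) *Ranks.* Put

$$r_i=\sum_j\operatorname{sign}\operatorname{Re}\omega(\lambda_i-\lambda_j)\in\{-N,\dots,N\}.$$

If $\lambda_i\ne\lambda_j$, then $\operatorname{Re}\omega\lambda_i\ne\operatorname{Re}\omega\lambda_j$, and the larger of the two has strictly larger rank. Thus $r_i=r_j$ if and only if $\lambda_i=\lambda_j$.

Replacing $H$ by $UHU^{-1}$ conjugates the argument of $\operatorname{tr}_2$ by $U\otimes U$. It therefore conjugates $\mathcal R$ and $\mathcal S$ by $U$ and leaves $a_\tau$ unchanged. So we may compute in a complex basis in which $H$ is upper triangular.

Then $\omega(H\otimes I-I\otimes H)$ is upper triangular with diagonal entries $\omega(\lambda_i-\lambda_j)$. By Lemma 3, the denominator of $\operatorname{sg}$ is invertible at this matrix, and $\mathcal R$ is upper triangular with $|\mathcal R_{ii}-r_i|\le N\eta$. The polynomials $\ell_r$ depend only on $N$. Hence $\ell_r(\mathcal R)_{ii}$ is $1+O(\eta)$ if $r=r_i$, and $O(\eta)$ otherwise.

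3) *Signs.* Let $t_r=\operatorname{Re}\operatorname{tr}(H\ell_r(\mathcal R))$. If $r=r_i$ and $\lambda_i$ has multiplicity $m_i$, then $t_r=m_i\operatorname{Re}\lambda_i+O(\eta)$. For $\eta\le1/\kappa$ the error is at most $1/(2\Lambda)$. So $t_r$ has the sign of $\operatorname{Re}\lambda_i$, and $2^{-J}\le|t_r|\le2^J$. Lemma 3 gives $|\operatorname{sg}(t_r)-\operatorname{sign}\operatorname{Re}\lambda_i|\le\eta$.

For every $r$, whether or not it occurs as a rank, $t_r$ is real and so $|\operatorname{sg}(t_r)|\le1$. Hence $\mathcal S$ is upper triangular with $\mathcal S_{ii}=\operatorname{sign}\operatorname{Re}\lambda_i+O(\eta)$.

4) *The stable factor.* The matrix $\frac12H(I-\mathcal S)$ is upper triangular. Its $i$th diagonal entry is $\lambda_i+O(\eta)$ if $\operatorname{Re}\lambda_i<0$, and $O(\eta)$ otherwise. Its characteristic polynomial is therefore $s^na(s)+O(\eta)$ coefficientwise. Since $a$ is real, the lemma follows. □

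**Remark.** Ranking by counting comparisons is the idea behind enumeration sort. Manipulating roots through their symmetric functions in a bounded number of rounds is the approach of Andrews and Wigderson [3]. See [14, 18] for related work on parallel root finding. □

We now control degrees. Call a matrix function of $p\in\mathbb R^k$ *small* if it is represented as $\mathcal N(p)/q(p)$, where the entries of $\mathcal N$ and the scalar $q\not\equiv0$ are polynomials with Gaussian integer coefficients, and all dimensions, degrees and coefficient bit lengths are poly.

**Lemma 5.** *Each of the following operations preserves smallness and can be carried out in time $L^{O(k)}$: sums and products of poly many matrices, Kronecker products of two matrices, extracting or rearranging entries, real parts, coefficients of the characteristic polynomial, and inversion of a matrix whose determinant is not identically zero. If the denominators of the operands are nonzero at $p^*\in\mathbb R^k$, and any matrix to be inverted is invertible at $p^*$, then the new denominator is nonzero at $p^*$.*

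**Proof.** Use the product of the denominators as a common denominator, together with

$$(\mathcal N/q)^{-1}=\frac{q\operatorname{adj}\mathcal N}{\det\mathcal N},\qquad \operatorname{Re}(\mathcal N/q)=\frac{\operatorname{Re}(\mathcal N\bar q)}{q\bar q}.$$

This gives the last claim. Since $k\le L$, the $\ell_1$-norm of the coefficients of each operand polynomial is at most $2^{\mathrm{poly}}$. This norm is submultiplicative, degrees add under multiplication, and a determinant of order $m$ is a sum of $m!$ products. So the results are small.

Each resulting polynomial has degree at most some $\delta=\mathrm{poly}$. Its values on the grid $\{0,\dots,\delta\}^k$ are obtained by exact linear algebra, and its coefficients by interpolation. This takes time $L^{O(k)}$. □

**Lemma 6.** *In time $L^{O(k)}$ one can compute an integer $b=\mathrm{poly}$ and a list of at most $4n^2+1$ small symmetric matrix functions $X_\tau=\mathcal N_\tau/q_\tau$, with real numerators and denominators, having the following property. If $(P)$ has an $\varepsilon$-solution, then there are $\tau$ and $p^*\in2^{-b}\mathbb Z^k$ such that $\|p^*\|_\infty\le1/\varepsilon$, $q_\tau(p^*)\ne0$, and $(p^*,X_\tau(p^*))$ satisfies $(P)$.*

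**Proof.** 1) *Construction.* On the box $\|p\|_\infty\le1/\varepsilon$, the data and their first derivatives are bounded by $2^{\mathrm{poly}}$. Choose an integer $\rho=2^{\mathrm{poly}}$ which bounds $1/\varepsilon$ and $\|Z(p)\|$ there. Form $H(p)$ by (3) and (4). Form $a_\tau$ by (7) and (8), with $\Lambda=2^{\mathrm{poly}}$ and $\eta=2^{-\mathrm{poly}}$ as fixed below. Then $J$ is poly, and $\nu$ may be taken poly.

Split $a_\tau(H)=(\tilde U_1\ \ \tilde U_2)$ into two blocks of $n$ columns. Let $X_\tau$ be the symmetric part of

$$
-(\tilde U_2^T\tilde U_2)^{-1}\tilde U_2^T\tilde U_1. \tag{9}
$$

Discard $\tau$ if some matrix to be inverted is singular for all $p$. The construction consists of a fixed number of rounds of the operations in Lemma 5, with poly many operations in each round. Hence $X_\tau$ is small and is computed in time $L^{O(k)}$.

2) *Rounding.* Let $(p,X_0)$ be an $\varepsilon$-solution. For a suitable $b=\mathrm{poly}$, round $p$ to a point $p^*\in2^{-b}\mathbb Z^k$ of the box, so that $(p^*,X_0)$ has margin $\varepsilon/2$. From now on everything is evaluated at $p^*$. Lemma 2 provides $X_+$. Since $X_+\succeq X_0$, it satisfies both inequalities of $(P)$ with margin $\varepsilon/4$.

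3) *Separation.* The matrix $H(p^*)$ is rational with poly bit length, and so is its characteristic polynomial. Its eigenvalues therefore have modulus at most $2^{\mathrm{poly}}$. By the root separation bound [14, Lemma 2.1], distinct eigenvalues are at least $2^{-\mathrm{poly}}$ apart.

By (5), the spectrum of $H$ consists of those of $A_+$ and $-A_+^T$. So $n$ eigenvalues are stable, and with each eigenvalue $\lambda$ the number $-\bar\lambda\ne\lambda$ is also an eigenvalue. Thus $2|\operatorname{Re}\lambda|=|\lambda+\bar\lambda|\ge2^{-\mathrm{poly}}$. We may therefore fix $\Lambda=2^{\mathrm{poly}}$ in advance so that $H(p^*)$ is $\Lambda$-separated. Its stable factor $a$ is the characteristic polynomial of $A_+$.

4) *Recovering $X_+$.* Write $a(H)=(U_1\ \ U_2)$. From (5) and the Cayley–Hamilton theorem,

$$U_1+U_2X_+=0,\qquad(-X_+\ \ I)\,U_2=a(-A_+^T).$$

The determinant of $a(-A_+^T)$ is the product of the numbers $-\lambda_i-\lambda_j$ over all ordered pairs of stable eigenvalues. Its modulus is at least $(2/\Lambda)^{n^2}$. The norms of $X_+$, $a(H)$ and $a(-A_+^T)$ are at most $2^{\mathrm{poly}}$. Consequently the smallest singular value of $a(-A_+^T)$, and hence that of $U_2$, is at least $2^{-\mathrm{poly}}$.

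The map (9) therefore takes the value $X_+$ at $(U_1,U_2)$. It is defined and $2^{\mathrm{poly}}$-Lipschitz on a ball of radius $2^{-\mathrm{poly}}$ about that point. None of these bounds depends on $\eta$. For the $\tau$ of Lemma 4 and $\eta$ below a threshold $2^{-\mathrm{poly}}$, we obtain $q_\tau(p^*)\ne0$ and

$$\|X_\tau(p^*)-X_+\|\le2^{\mathrm{poly}}\eta .$$

Fix $\eta=2^{-\mathrm{poly}}$ so small that this error uses up less than the margin $\varepsilon/4$. □

## 5 Global Solution in Polynomial Time

Only $k$ unknowns remain. We use Renegar's theorem [22]: solvability of $m$ polynomial inequalities of degree at most $\delta\ge2$ in $k$ real unknowns, with integer coefficients of bit length at most $\beta$, can be decided in $\beta^{O(1)}(m\delta)^{O(k)}$ bit operations.

**Elimination Algorithm**

1. Compute $b$ and the functions $X_\tau=\mathcal N_\tau/q_\tau$ of Lemma 6.
2. For each $\tau$, substitute $X_\tau$ into $-\mathcal F(X)$ and $G+\sum_lT_l^TXT_l$, and multiply by $q_\tau^2$. Let $\chi_{\tau j}(p)$ be the leading principal minors of the two resulting polynomial matrices. Let $\delta$ bound their degrees, and put $\mu=2^{-b\delta}$.
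3. For each $\tau$, decide whether the box $\|p\|_\infty\le1/\varepsilon$ contains a point with $\chi_{\tau j}(p)\ge\mu$ for all $j$. If the answer is always negative, report that there is no $\varepsilon$-solution.
4. Otherwise fix a successful $\tau$. Repeatedly halve the box along a longest side, keeping a half which passes the same test. Stop when every $\chi_{\tau j}$ is positive at the center $\hat p$, and return $(\hat p,X_\tau(\hat p))$.

**Theorem 7.** *The Elimination Algorithm solves $(P)$ in $L^{O(k)}$ bit operations. That is, it returns a rational solution of poly bit length, or reports correctly that there is no $\varepsilon$-solution.*

**Proof.** 1) Suppose all $\chi_{\tau j}(\hat p)$ are positive. Both polynomial matrices vanish where $q_\tau$ does, so $q_\tau(\hat p)\ne0$. By Sylvester's criterion, $(\hat p,X_\tau(\hat p))$ satisfies $(P)$.

2) Suppose there is an $\varepsilon$-solution, and take $\tau,p^*$ from Lemma 6. Each $\chi_{\tau j}$ has integer coefficients and is positive at $p^*\in2^{-b}\mathbb Z^k$. Its value there is thus at least $\mu$, and the test in step 3 succeeds.

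3) By Lemma 5, the $\chi_{\tau j}$ have poly degree and coefficient bit length, and there are poly many of them. They are $2^{\mathrm{poly}}$-Lipschitz on the initial box. Every retained box contains a point at which they are all at least $\mu$. So step 4 stops after poly many halvings, and the output has poly bit length. Steps 1 and 2, and each call of the decision procedure, take time $L^{O(k)}$. □

Together with Lemma 1, this proves our main result on design.

**Theorem 8.** *For every plant (1) and every choice among the classes (i)–(iii), with $k$ scalar scaling variables in total, $L^{O(k)}$ bit operations suffice to compute an exact rational solution of $(R)$, or to report correctly that $(R)$ has no $\varepsilon$-solution.* □

**Remark.** An $\varepsilon$-solution remains one when $\gamma$ increases. Suppose there is one at level $1/\varepsilon$, and let $\gamma_\varepsilon$ be the infimum of all levels admitting one. Bisection with $O(\log(1/\varepsilon))$ calls of Theorem 8 then produces a solution at a level not exceeding $\gamma_\varepsilon+\varepsilon$. □

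In Example 2 the guarantee can be stated without reference to Lyapunov matrices. Suppose there is no scheduled block and $\Theta_u$ consists of $k$ full blocks. For a controller $K$, let $T_{K,d}$ be the closed-loop map from $\mathbf w=(D^{1/2}w_u,\gamma^{1/2}w)$ to $\mathbf z=(D^{1/2}z_u,\gamma^{-1/2}z)$. Add disturbances $v_1$ to $\dot x$ and $v_2$ to $y$, and let $\hat T_K$ be the closed-loop map from $(w_u,w,v_1,v_2)$ to $(z_u,z,x,u)$.

**Corollary 9.** *In this setting, $L^{O(k)}$ bit operations suffice to do one of the following.*

1. *Compute rational scalings $d$ and a stabilizing controller $K$ of the order of the plant, with rational state-space data, such that $\|T_{K,d}\|_\infty<1$.*
2. *Report correctly that no stabilizing linear time-invariant controller, of any finite order, satisfies $\|\hat T_K\|_\infty\le1/\varepsilon$ and $\|T_{K,d}\|_\infty\le1-\varepsilon$ for some $d\in[\varepsilon,1/\varepsilon]^k$.*

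**Proof.** 1) Suppose $K$ and $d$ meet the bounds in the second item. We show that $(R)$ has a $2^{-\mathrm{poly}}$-solution. For a suitable $\eta=2^{-\mathrm{poly}}$, the closed-loop map from $(\mathbf w/(1+\eta),v_1/\eta,v_2/\eta)$ to $((1+\eta)\mathbf z,\eta x,\eta u)$ has norm at most $(1+\eta)^2(1-\varepsilon)+2^{\mathrm{poly}}\eta<1$.

By [8], a stabilizing controller with closed-loop norm below $1$ exists only if the two projected inequalities hold for some $X,Y$ with $\left(\begin{smallmatrix}X&I\\ I&Y\end{smallmatrix}\right)\succeq0$. For the extended plant, $y=0$ means $v_2=-C\xi$. The first projected inequality thus gives, for all $\xi$ and $v_1$,

$$
2x^TX(\dot x+v_1)+(1+\eta)^2|\mathbf z|^2+\eta^2|x|^2\le\frac{|\mathbf w|^2}{(1+\eta)^2}+\frac{|v_1|^2+|C\xi|^2}{\eta^2}, \tag{10}
$$

where $(\dot x,z_u,z)=M\xi$. Taking $v_1=0$ and $\xi\in\ker C$ gives $(R_1)$ with margin $2^{-\mathrm{poly}}$.

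Next take $\mathbf w=0$, let $x$ be a unit eigenvector for the largest eigenvalue of $X$, and put $v_1=\eta^2Xx$. Then

$$\eta^2\|X\|^2\le2\|M\|\|X\|+\eta^{-2}\|C\|^2,$$

so $\|X\|\le2^{\mathrm{poly}}$. The same argument applies to $Y$, with the transposed plant and the scalings $1/d_i$. Adding a suitable $2^{-\mathrm{poly}}I$ to $X$ and $Y$ gives $(R_3)$ a margin as well. We may therefore apply Theorem 8 with tolerance $2^{-\mathrm{poly}}$, and a negative answer justifies the second item.

2) Suppose instead that a solution of $(R)$ is returned. Use the closed-loop Lyapunov matrix

$$\begin{pmatrix}X&X-Y^{-1}\\X-Y^{-1}&X-Y^{-1}\end{pmatrix}\succ0,$$

whose inverse has upper left block $Y$. The scaled bounded real inequality then reads $\Pi+\mathcal U^TK\mathcal V+\mathcal V^TK^T\mathcal U\prec0$, with rational data of poly bit length. By [8], $(R_1)$ and $(R_2)$ say that $\Pi$ is negative definite on $\ker\mathcal V$ and on $\ker\mathcal U$.

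Finsler's lemma gives an integer $t\le2^{\mathrm{poly}}$, found by doubling, with $\Xi=(t\,\mathcal U^T\mathcal U-\Pi)^{-1}\succ0$. The central solution of [13],

$$K=-t\,\mathcal U\Xi\mathcal V^T(\mathcal V\Xi\mathcal V^T)^{\dagger},$$

satisfies the inequality and is computed by rational linear algebra. □

## 6 Limits of Tractability

Only $\Phi_u$ makes $(R)$ nonconvex, so one might expect Theorem 8 to hold with the scheduled scalings left out of $k$. Unless P = NP, it does not.

We reduce from the NP-complete subset sum problem: given positive integers $a_1,\dots,a_r,b$, is there $t\in\{0,1\}^r$ with $\sum a_it_i=b$? The next lemma adapts to strict inequalities a construction of Matsui [17], which builds on [21]. Put

$$f_1(t)=\sum_i5^{-i}t_i,\qquad f_2(t,\pi)=\sum_i25^{-i}t_i+2\sum_{i<j}5^{-i-j}\pi_{ij},\qquad\eta=\frac{25^{-r}}{8\sum_ia_i}.$$

Consider the following linear inequalities in $\zeta=(s,h,t,\pi)$ and $d$:

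$$
\begin{gathered}
s<1,\qquad h<1+d,\qquad s+f_2(t,\pi)-\eta h<1,\qquad f_1(t)>1,\\
0<t_i<h,\qquad\pi_{ij}>0,\qquad\pi_{ij}>t_i+t_j-h,\qquad\Big|\sum_ia_it_i-bh\Big|<h/2 .
\end{gathered} \tag{11}
$$

**Lemma 10.** *The subset sum instance is solvable if and only if (11) has a solution with $d>0$ and $s>d/(1+d)$. In that case there is such a solution which is rational and of polynomial bit length.*

**Proof.** Given such a solution, we have $h>0$ and $f_2-\eta h<1-s<1/(1+d)<1/h$. Hence $hf_2-\eta h^2<1<f_1^2$. For $\bar t=t/h$ and $\bar\pi=\pi/h$ this gives

$$\eta>f_2(\bar t,\bar\pi)-f_1(\bar t)^2=\sum_i25^{-i}\bar t_i(1-\bar t_i)-2\sum_{i<j}5^{-i-j}(\bar t_i\bar t_j-\bar\pi_{ij}).$$

By (11), $\bar t_i\bar t_j-\bar\pi_{ij}$ is at most $\bar t_i\bar t_j$ and at most $(1-\bar t_i)(1-\bar t_j)$. Averaging with weights $1-\bar t_i$ and $\bar t_i$ bounds it by $\bar t_i(1-\bar t_i)$. Since $2\sum_{j>i}5^{-i-j}\le\frac12 25^{-i}$, we get

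$$\sum_i25^{-i}\bar t_i(1-\bar t_i)<2\eta .$$

So each $\bar t_i$ is within $1/(2\sum_j a_j)$ of $\{0,1\}$. Rounding $\bar t$ produces an integer sum at distance less than $1$ from $b$, which must equal $b$.

Conversely, let $\bar t$ solve the instance. Put $h=1/f_1(\bar t)\in(4,5^r]$ and

$$t=h\bar t,\qquad\pi_{ij}=h\bar t_i\bar t_j,\qquad d=h-1,\qquad s=1-1/h+\eta h/2 .$$

Then $f_1=1$ and $f_2=1/h$. The conditions involving $s$, the condition $d>0$, and the last condition in (11) hold strictly. The others hold weakly. Increase every $t_i$ and $\pi_{ij}$ by $\delta$, $h$ by $2\delta$, and $d$ by $3\delta$. This makes the weak inequalities strict, and a small $\delta>0$ of polynomial bit length preserves the rest. □

**Theorem 11.** *Consider plants (1) with $\Theta_m=\theta_mI$ of arbitrary size and $\Theta_u=\theta_u$ of size $1\times1$, where $|\theta_m|,|\theta_u|\le1$. Use structured scalings for $\theta_m$, and either structured or vertex scalings for $\theta_u$. With $1/\varepsilon$ given in binary, it is NP-hard to distinguish instances of $(R)$ with an $\varepsilon$-solution from instances with no solution.*

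**Proof.** 1) *The plant.* Write (11) as $\psi_j<0$, $j=0,\dots,N$, in the order displayed. Then $\psi_j=g_j^T\zeta+c_j$ for $j\ne1$, and $\psi_1=g_1^T\zeta+c_1-d$. Note that $g_0=e_1$. Let $P_0,\dots,P_N$ be the Lagrange polynomials for the nodes $j/N$.

Take $\gamma=1$, and let the state $x$ have the dimension $n$ of $\zeta$. Write $w_m=(v_1,\dots,v_{2N})$, $v_0=x_1$ and $w=(w^{(0)},\dots,w^{(N)})$. For a polynomial $P=\sum_l\beta_l\theta^l$ of degree at most $2N$, let $P[v]=\sum_l\beta_lv_l$. Define $M$ and $C$ by

$$
\begin{gathered}
\dot x=\tfrac12\sum_j(P_j^2)[v]\,g_j,\qquad z_m=(v_0,\dots,v_{2N-1}),\qquad z_u=0,\qquad z=\Big(\big(\tfrac{c_j+1}2P_j[v]\big)_j,\ 0\Big),\\
y=\Big(x_2,\dots,x_n,\ w_u-P_1[v],\ \big(w^{(j)}-\tfrac{c_j-1}2P_j[v]\big)_j\Big).
\end{gathered}
$$

Let the columns of $B$ be a rational basis of the orthogonal complement of $\hat\xi=(e_1,0,1,e_{\rm last})$, partitioned like $(\dot x,z_m,z_u,z)$.

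2) *The conditions.* Write $\Phi_u=\left(\begin{smallmatrix}-d&\kappa\\ \kappa&d'\end{smallmatrix}\right)$. In both classes $d'\ge d>0$. Let $\zeta$ be the first column of $X$. The space $\ker C$ is parametrized by $v\in\mathbb R^{2N+1}$. On it, the form (2) without its $\Phi_m$-term is

$$q_0(v)=\sum_j\Big(v_0\,(P_j^2)[v]\,g_j^T\zeta+c_jP_j[v]^2\Big)-d\,P_1[v]^2 .$$

Along the curve $v(\theta)=(1,\theta,\dots,\theta^{2N})$ this becomes

$$
q_0(v(\theta))=\sum_j\psi_jP_j(\theta)^2. \tag{12}
$$

Next, $\hat\xi^TM\xi=\dot x_1$, and the coefficient of $v_0$ in $\dot x_1$ is $\frac12$. So $M^T\hat\xi=(\frac12e_1,\hat z,0,0)$ for some vector $\hat z$. If $\hat D\succ0$ is the lower right block of $\Psi_m$, then $(R_2)$ and $(R_5)$ amount to

$$
Y_{11}+\hat z^T\hat D\hat z<1+\frac1{d'+\kappa^2/d}. \tag{13}
$$

3) *Necessity.* Suppose $(R)$ has a solution. At $v(\theta)$ we have $w_m=\theta z_m$, so the $\Phi_m$-term is $(1-\theta^2)z_m^TDz_m\ge0$ for $|\theta|\le1$. Taking $\theta=j/N$ in (12) gives $\psi_j<0$. From (13) we get $Y_{11}<1+1/d$, and $(R_3)$ gives $X_{11}>1/Y_{11}>0$. Hence $s=X_{11}>d/(1+d)$. By Lemma 10 the subset sum instance is solvable.

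4) *Sufficiency.* Take $\zeta,d$ from Lemma 10. By (12), the form $q_0(v)-\sum_j\psi_jP_j[v]^2$ vanishes along $v(\theta)$. So for each $l$, the coefficients of its monomials $v_iv_j$ with $i+j=l$ sum to zero. By telescoping, it is a linear combination of the forms $v_{i+1}v_j-v_iv_{j+1}$, $0\le i,j<2N$. It therefore equals $-2w_m^TSz_m$ for a skew-symmetric $S$.

With this $S$ and $D=\mu\operatorname{diag}(2N,2N-1,\dots,1)$, the form in $(R_1)$ is

$$\sum_j\psi_jP_j[v]^2+\mu\big(2Nv_0^2-v_1^2-\dots-v_{2N}^2\big).$$

Since $\sum_jP_j=1$, we have $v_0^2\le(N+1)\sum_jP_j[v]^2$. The form is thus negative definite when $0<2N(N+1)\mu<\min_j|\psi_j|$.

Take $\kappa=0$. Take $d'=d$ for structured scalings and $d'$ slightly larger for vertex scalings, so that $1/s<1+1/d'$. Then $\Phi_u$ and $\Psi_u$ are admissible. Choose $Y=Y_{11}I$ with $1/s<Y_{11}<1+1/d'$. Choose $\Psi_m=\operatorname{diag}(-\hat\mu I,\hat\mu I)$ with $\hat\mu>0$ small enough for (13). Complete the first column $\zeta$ of $X$ by a large multiple of the identity, so that $X\succ Y^{-1}$.

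This is a solution of $(R)$, and all choices can be made rational with polynomial bit length. A positive definite rational matrix of poly bit length has smallest eigenvalue at least $2^{-\mathrm{poly}}$. So we have an $\varepsilon$-solution for an $\varepsilon=2^{-\mathrm{poly}}$ fixed in advance. □

We turn to the exponent in Theorem 8. Under the exponential time hypothesis (ETH), no algorithm decides in time $f(r)V^{o(r)}$, with $f$ computable, whether a graph on $V$ vertices has a clique of size $r$ [6]. We encode each choice of a vertex by a point on a conic, a device also used in [15].

**Theorem 12.** *Under ETH, no algorithm solves $(R)$ in time $f(k)L^{o(k)}$ with $f$ computable. This holds even for static plants with no scheduled block and with diagonal scalings.*

**Proof.** 1) We first realize arbitrary strict linear inequalities in $d$ and in $(1/d_1,\dots,1/d_k)$. Take $\gamma=1$, give the performance channel the index $0$, and put $d_0=1$.

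Consider an inequality $\sum_{l=0}^kc_ld_l<0$. Define vectors by $a_l=(c_l+1)/2$ and $b_l=(c_l-1)/2$. After doubling $c$ if necessary, $b\ne0$. For the static plant

$$M=\frac{ab^T}{b^Tb},\qquad C=I-\frac{bb^T}{b^Tb},\qquad B=I,$$

condition $(R_2)$ is void, and $(R_1)$ reads $\sum_ld_l(a_l^2-b_l^2)=\sum_lc_ld_l<0$. The transposed plant imposes the same inequality on the $1/d_l$. Direct sums, with all channels of index $l$ gathered into one block, impose any finite list of such inequalities.

2) Let the graph have vertices $1,\dots,V$, with $V\ge r\ge2$. Put $k=2r$ and $\delta=1/(2V)$. Write the scalings as $1+\alpha_i,\,1+\beta_i$ for $i=1,\dots,r$. Impose

$$\frac1{1+\alpha_i}+\frac1{1+\beta_i}>1,$$

which means $\alpha_i\beta_i<1$. With $c_i(a,b)=\alpha_i+ab\beta_i-a-b$, impose also

$$
\begin{gathered}
1-\delta<\alpha_i<V+\delta,\qquad c_i(v+\delta,v+1-\delta)>0\quad(1\le v<V),\\
c_i(v-\delta,v+\delta)+c_j(v'-\delta,v'+\delta)>0\quad(i\ne j;\ v,v'\text{ equal or nonadjacent}).
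\end{gathered} \tag{14}
$$

At a solution, $c_i(a,b)<(\alpha_i-a)(\alpha_i-b)/\alpha_i$ for all $a,b>0$. The first line of (14) therefore forces $|\alpha_i-v_i|<\delta$ for some vertex $v_i$. Then $c_i(v_i-\delta,v_i+\delta)<0$, and the second line shows that $v_1,\dots,v_r$ form a clique.

Conversely, given a clique, put $\alpha_i=v_i$ and $\beta_i=1/v_i$. The first line of (14) holds. In the second line, one term is at least $(1-\delta^2)/V$ and the other is at least $-\delta^2$, so it holds too. Decreasing each $\beta_i$ by a suitable $2^{-\mathrm{poly}}$ gives a $2^{-\mathrm{poly}}$-solution. Since $L$ is polynomial in $V$, the theorem follows from [6]. □

## 7 Comparison with Existing Techniques

Covering and branch-and-bound methods [5, 9, 27, 29] rely on the problem being convex once a few variables are fixed. The instances in Theorem 11 have this property with a single variable. A small number of nonconvex variables is therefore not sufficient for a bound polynomial in $\log(1/\varepsilon)$, unless P = NP. Theorem 7 uses in addition that the remaining convex problem is governed by one Riccati equation.

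Symbolic approaches to parametric spectral factorization [2] keep the Riccati solution exact, and so meet the exponential degree seen in Example 4. Lemma 6 gives up exactness in the Riccati equation only. The design conditions themselves are verified exactly.

The local method of [7] approaches the equality $(R_5)$ in the limit and finishes with a perturbation step. It remains the more practical tool, particularly when $k$ is large. Theorem 8 adds a global guarantee, which includes a meaningful negative answer.

## 8 Concluding Remarks

We have determined the complexity of the robust gain-scheduling conditions in terms of the number of scalings. With a norm bound and a margin given in binary, they can be solved globally in time $L^{O(k)}$, and under ETH the order of the exponent is optimal. Pure gain-scheduling is tractable by convexity, and robust design with a fixed number of scalings is tractable by Theorem 8. Their combination is NP-hard already for one uncertain scalar and one scheduled parameter of unbounded repetition.

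The constant in the exponent is large, and we make no claim of numerical efficiency. The results concern the conditions $(R)$ and leave any conservatism of the multipliers unchanged. Dynamic scalings of unbounded order, and exact feasibility without a bound and a margin, are not covered.
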